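# Minimax Regret for Input-Warped Bayesian Optimization without Finite Libraries or Smooth Warps

Claude

*Autonomous unpublished manuscript*

## Abstract

Input warping lets Bayesian optimization learn the coordinates in which its objective is regular. Ketabati Augustinsson and Bridges (2026) proved a no-regret guarantee for FLIWBO-UCB, which selects among $N$ smooth warps. For a Matérn-$\nu$ base kernel in dimension $D$, their bound is $\widetilde O(\sqrt N\,T^{1/2+D/(2\nu+D)})$, which is sublinear only when $\nu>D/2$. We first remove the dependence on $N$, for the same algorithm and every selector. Our main result then removes both the library and the smoothness of the warp. If the objective is a Matérn RKHS function composed with an arbitrary unknown coordinate-wise bi-Lipschitz warp, a new policy attains regret $\widetilde O(T^{(\nu+D)/(2\nu+D)})$ for all $\nu>0$ and $D\ge1$. Up to logarithms, this is the minimax rate of an optimizer that is told the warp. For $\nu>D/2$, the standard $\sqrt{T\gamma_T}$ guarantee cannot reach this rate with any fixed kernel. We also show that neither the coordinate-wise structure nor the lower slope bound can be dropped in general.

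## 1 Introduction

An optimizer that pays for each evaluation relies on a model of its objective, and the quality of that model depends on the coordinates. Input warping (Snoek et al., 2014) writes the objective as $f=g\circ w$. Here $g$ suits a stationary kernel, and $w$ rescales each coordinate in a way learned from data.

Ketabati Augustinsson and Bridges (2026), abbreviated KB below, analyzed this idea for a library of $N$ warps and any history-dependent selector. Their main theorem gives, with probability $1-\delta$,
$$R_T\le 2\sqrt{C_{\rm info}\,N\,T\beta_T\Gamma_T},\qquad \beta_T=2C_{\rm warp}^2+300\,\Gamma_T\log^3(TN/\delta),\tag{1}$$
where $\Gamma_T$ is the maximum information gain of the base kernel.

This guarantee has three limitations. For product libraries, $N$ is exponential in $D$. The exponent of $T$ is not the minimax one. Finally, the warps must have $\nu+D/2$ derivatives, which already places $f$ in the RKHS of the unwarped kernel. The theorem therefore does not cover objectives for which warping changes the function space. Our contributions address these points.

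**Method.** Self-Calibrating Warped Optimization (SCWO) uses the values of the objective along a few axis-parallel lines as new coordinates. It moves in those coordinates by bisection, and adds a line whenever the current ones prove too coarse.

**Theory.** SCWO attains the known-warp minimax rate, up to logarithms, over all coordinate-wise bi-Lipschitz warps. We also sharpen (1) in its original setting.

| Result | Policy | Warps | Regret, up to logarithms |
|---|---|---|---|
| KB | FLIWBO-UCB, any selector | $N$, smooth | $\sqrt N\,T^{1/2+D/(2\nu+D)}$ |
| Theorem 5(a) | FLIWBO-UCB, any selector | any number, smooth | $T^{1/2+D/(2\nu+D)}$ |
| Theorem 5(b) | cellwise FLIWBO-UCB, any selector | any number, smooth | $T^{(\nu+D)/(2\nu+D)}$ |
| **Theorem 13** | SCWO | **all coordinate-wise bi-Lipschitz** | $T^{(\nu+D)/(2\nu+D)}$ |

**Limits.** Every fixed kernel covering our function class has information gain $\Omega(\sqrt T)$. Dropping either structural hypothesis on the warp makes the known-warp rate unattainable for large $\nu$.

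## 2 Related Work

The closest work is KB. To our knowledge, no earlier result attains the known-warp rate for non-smooth unknown warps at every smoothness and dimension.

**Fixed geometry.** GP-UCB is due to Srinivas et al. (2010). Scarlett et al. (2017) proved the Matérn lower bound $\Omega(T^{(\nu+D)/(2\nu+D)})$. Ma and Scarlett (2026) match it up to constants for $\nu<2$ and up to $\sqrt{\log T}$ otherwise. Liu et al. (2021) reach the same exponent on Hölder classes using local polynomials. These upper bounds need $f$ to be smooth in known coordinates. Theorem 5(b) uses the domain splitting of Janz et al. (2020), with split thresholds and confidence allocation as in Maran and Szepesvári (2026).

**Adaptive kernels.** Wang and de Freitas (2014), Berkenkamp et al. (2019) and Ziomek et al. (2024) treat unknown stationary hyperparameters. The comparison of posterior variances under equivalent norms is known; see, for example, Wang (2026, Eq. 5) in the Bayesian setting. Lemma 4 applies the same comparison to the noise term, which removes the union bound over the library.

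**Regularity at the maximizer.** Auer et al. (2007) and Bubeck et al. (2011) need only a one-sided growth condition at the optimum. Such a condition survives Lipschitz warping, with exponent up to $2$. Discretization therefore already gives our rate when $\nu\le2$, and gives $\widetilde O(T^{(D+2)/(D+4)})$ for larger $\nu$. The new range in Theorem 13 is $\nu>2$, which includes the kernels in KB's diagnostics. For $D=2$ and $\nu=3$, the exponent is $3/4$ in (1), $2/3$ for uniform discretization, and $5/8$ here.

**Borrowed tools.** Our stopping rule is of the type studied by Dagum et al. (2000). Lemma 11 adapts barycentric spanners (Awerbuch and Kleinberg, 2008) and misspecified linear elimination (Lattimore et al., 2020). Lemma 10 is a count in the spirit of the eluder dimension (Russo and Van Roy, 2013). Its proof uses Glaeser's (1963) argument for square roots and Frankl's (1982) two-families theorem.

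## 3 Method & Convergence

Let $X\subseteq\mathcal X=[0,1]^D$ be compact. In round $t$ the policy chooses $x_t\in X$ and observes $y_t=f(x_t)+\epsilon_t$. The noise is $\sigma$-sub-Gaussian conditionally on the past, which includes KB's bounded noise. Put $f^\star=\max_Xf$ and $R_T=\sum_{t\le T}(f^\star-f(x_t))$.

The base kernel $k_0\le1$ is Matérn with smoothness $\nu>0$. Its RKHS $\mathcal H$ on $\mathbb R^D$ is the Sobolev space $H^{\nu+D/2}$, with an equivalent norm. For a kernel $k$, let $\gamma_T(k)$ be the supremum of $\frac12\log\det(I+\sigma^{-2}G)$ over its $T$-point Gram matrices $G$. Write $\Gamma_T=\gamma_T(k_0)$ on $\mathcal X$ and $C_{\rm info}=2/\log(1+\sigma^{-2})$.

#### Two warp classes

A warp $w_\theta:X\to\mathcal X$ induces the kernel $k_\theta(x,x')=k_0(w_\theta(x),w_\theta(x'))$, whose RKHS norm is $\|\cdot\|_\theta$. Throughout, $f=g\circ w_*$ with $\|g\|_{\mathcal H}\le B$. We use one of two alternative hypotheses.

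**Assumption 1 (Compatible library).** The witness $w_*$ is $M$-Lipschitz. The library $\{w_\theta\}_{\theta\in\Theta}$ may have any cardinality. Each $k_\theta$ has the same RKHS as $k_*$, and $\kappa^{-1}\|\cdot\|_*\le\|\cdot\|_\theta\le\kappa\|\cdot\|_*$.

KB's hypotheses give this with $\kappa=C_{\rm eq}^2C_{\rm comp}$. Here $C_{\rm eq}$ is their Sobolev–RKHS equivalence constant. The constant $C_{\rm comp}$ bounds composition, in Sobolev norm, with the relative warps $w_*\circ w_\theta^{-1}$ and their inverses. It depends on the uniform derivative bounds and not on $N$.

**Assumption 2 (Rough coordinate-wise warp).** We have $X=\mathcal X$ and $w_*(x)=(w_1(x_1),\dots,w_D(x_D))$, where
$$\frac1M\le\frac{w_i(s)-w_i(s')}{s-s'}\le M\qquad(s\ne s').$$

Let $\mathcal F(B,M)$ be the resulting class of objectives. Other boxes $X$ reduce to $\mathcal X$ by rescaling. On a box, every objective allowed by KB lies in such a class, with $w_*$ the identity. Other members of the class need not be differentiable, however large $\nu$ is.

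Constants $C,c>0$ depend only on $D,k_0,B,\sigma,M,\kappa$ and may change from line to line. Put $r=\lceil\nu\rceil$. The appendices contain all proofs.

**Lemma 3 (Local polynomial approximation).** For every cube $Q\subset\mathbb R^D$ of side $\rho$, there is a bounded linear map $\Pi_Q$ from $\mathcal H$ to polynomials of degree at most $r$ such that $\sup_Q|g-\Pi_Qg|\le C_{\rm ap}\rho^\nu\|g\|_{\mathcal H}$.

### 3.1 Arbitrary selectors without a library-size cost

FLIWBO-UCB chooses $\theta_t$ by any rule depending on the history, then maximizes $\mu_{\theta_t}+\sqrt{\beta_t}\,\sigma_{\theta_t}$. For a set $S$ of rounds, let $\mu_{\theta,S}$ and $\sigma_{\theta,S}$ be the posterior mean and standard deviation under $k_\theta$, computed from those rounds with ridge $\sigma^2$. Define
$$\|\psi\|_{\theta,S}^2=\|\psi\|_\theta^2+\sigma^{-2}\sum_{s\in S}\psi(x_s)^2,\qquad Z_S=\sup_{\|\psi\|_{*,S}\le1}\sigma^{-2}\sum_{s\in S}\epsilon_s\psi(x_s).$$

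**Lemma 4 (One noise statistic controls every branch).** Under Assumption 1, for all $\theta,S,x$,
$$\sigma_{\theta,S}(x)\le\kappa\,\sigma_{*,S}(x),\qquad |f(x)-\mu_{\theta,S}(x)|\le\kappa(B+Z_S)\,\sigma_{\theta,S}(x).$$

The *cellwise* variant maintains a cover by closed dyadic cubes, initially $\{\mathcal X\}$. Each cube has its own data. After selecting $\theta_t$, the policy maximizes the UCB over pairs $(Q,x)$ with $x\in Q\cap X$, and credits the observation to the chosen cube. When a cube of side $\rho$ holds $\lceil\rho^{-2\nu}\rceil$ observations, it is replaced by its $2^D$ children, which start empty. The selector may still use the whole history.

**Theorem 5 (Regret independent of library size).** Under Assumption 1, for any selector, each of the following holds with probability at least $1-\delta$, simultaneously for all $T$.

(a) FLIWBO-UCB with $\sqrt{\beta_t}=\kappa\big(B+\sqrt{2\Gamma_t+2\log(1/\delta)}\big)$ satisfies
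$$R_T\le2\kappa\sqrt{C_{\rm info}T\beta_T\Gamma_T}.$$

(b) The cellwise variant with $\beta_t=C_*\log(2t/\delta)$, for a sufficiently large constant $C_*$, satisfies
$$R_T\le C\,T^{\frac{\nu+D}{2\nu+D}}\log(2T/\delta).$$

The proof also shows that, with KB's own schedule, the factor $N$ under the square root in (1) can be replaced by $\min\{N,\kappa^2\}$.

### 3.2 The SCWO policy

We now work under Assumption 2. Dividing the observations by $8B$, we may assume $B=1/8$, so that $|f|\le1/8$. Fix the horizon $T$ and put $\Lambda=2\sigma^2\log(2T^2/\delta)$.

SCWO maintains a level $\lambda$ slightly above $f^\star$ and an accuracy $\tau$. A *query* at $x$ evaluates $x$ repeatedly until the sum of the values $\lambda-y_t$ reaches $4\Lambda/\tau^2$. Its *answer* is the square root of their average. Poor points are abandoned quickly, so the cost of a query has a bound that does not depend on $x$.

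**Lemma 6 (Accuracy and cost of queries).** With probability at least $1-\delta$, the following holds for all queries made within $T$ rounds while $\tau^2\le\lambda-f\le1$ on $\mathcal X$. Each answer is within $\tau/2$ of $\sqrt{\lambda-f(x)}$. Each query, finished or not, incurs regret at most $9\Lambda/\tau^2+1$.

The constant $C_0\ge1$ below comes from Proposition 12 with $K=M^2$. The policy halts at round $T$. If inaccurate answers ever leave an instruction undefined, it plays arbitrarily.

> **Algorithm 1 (SCWO).**
> 1. Set $\lambda=1/4$ and $\eta=1/8$.
> 2. Let $L$ be the least positive integer with $20C_0L^D2^{-L}\le\sqrt\eta$. Set $\tau=2^{-L}$.
> 3. Cut $\mathcal X$ into as few congruent cubes as possible, subject to their side $\rho$ satisfying $C_{\rm ap}B(M\rho)^\nu\le\tau^2/4$.
> 4. Run Algorithm 2 in each cube. Let $\hat a$ be the smallest answer received in this step, and $\hat x$ its location.
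> 5. If $\eta\le T^{-\nu/(2\nu+D)}$, play $\hat x$ from now on. Otherwise set $\lambda\leftarrow\lambda-\hat a^2+\eta$, halve $\eta$, and return to step 2.

### 3.3 Search in one cube and the calibration obstacle

Within a cube, $\lambda-f$ is nearly a polynomial composed with the warp. This leads to the following deterministic problem. Let $F=\sqrt{P\circ v}$ on $[0,1]^D$, where $P$ and $v$ are unknown and satisfy these conditions:

- $P$ is a polynomial of degree at most $r$ in each variable, with $0<P\le1$ on $[0,1]^D$.
- $v(x)=(v_1(x_1),\dots,v_D(x_D))$. Each $v_i$ is an increasing bijection of $[0,1]$, and any two of its difference quotients have ratio at most $K$.

A query at $x$ returns a positive number within $\tau=2^{-L}$ of $F(x)$, where $L\ge1$ is an integer. The errors are otherwise arbitrary. In this subsection and Appendix B, constants depend only on $D,r,K$.

We can afford only $\mathrm{poly}(L)$ queries, far too few to estimate a Lipschitz map $v$. Instead we use *fibres*, which are restrictions of $F$ to full axis-parallel segments. A fibre along axis $i$ has the form $\varphi=\sqrt{p\circ v_i}$ for a univariate polynomial $p$. Where $p$ is monotone, the value $\varphi(x)$ determines $v_i(x)$ analytically, however rough $v_i$ is.

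Write $\operatorname{osc}_J=\max_J-\min_J$ and $n_0=\lceil200Dr^2K^3\rceil$. All intervals are closed. The *grid* of an interval consists of $n_0+1$ equally spaced points, including its ends. The grid of a box is the product of the grids of its sides.

**Lemma 7 (Grids detect oscillation).** For every box $J\subseteq[0,1]^D$, $\operatorname{osc}_JF\le4\operatorname{osc}_{{\rm grid}(J)}F$.

**Lemma 8 (Partition of a fibre).** With $O(L)$ queries on a fibre $\varphi=\sqrt{p\circ v_i}$, one can cut $[0,1]$ into $O(L)$ intervals $I$ and correctly give each one of two labels:

- *Flat:* $\operatorname{osc}_I\varphi\le C\tau$.
- *Regular:* on $v_i(I)$, $\max p\le9\min p$ and $0<\max|p'|\le100K^2\min|p'|$.

**Lemma 9 (Coordinates from fibres).** Given $n\ge0$ fibres $\varphi_1,\dots,\varphi_n$ along axis $i$, $O(n^2L)$ queries suffice to cut $[0,1]$ into $O(1+nL)$ intervals $I$, each equipped with a *locator*. On input $u\in[0,1]$, the locator makes $O(L)$ queries and returns an interval $J\subseteq I$. The following hold.

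(a) For a constant $C_1\ge1$, $\operatorname{osc}_J\varphi_j\le C_1\tau$ for all $j$.

(b) For every $z\in v_i(I)$, there is a map $\Psi:[0,1]\to v_i(I)$ taking the value $z$, such that the locator's output always satisfies $\Psi(u)\in v_i(J)$. This map is $C$-Lipschitz and uniformly within $\tau^2$ of a polynomial of degree $O(L)$.

#### Why the fibres are chosen adaptively

An interval on which the listed fibres are nearly constant may still be too wide for another fibre. For example, let $P=\frac12(z_1-z_3)^2+a(1+z_2)$ with $a$ small. Along axis 2, $\sqrt P$ varies by order $a$ on typical fibres, but by order $\sqrt a$ on the hidden ridge $z_1=z_3$. We add such fibres as we encounter them. The next lemma shows that this happens only $\mathrm{poly}(L)$ times.

**Lemma 10 (Few fibres suffice).** There is a constant $C_2$ with the following property. Let $\zeta\ge\tau$. Suppose fibres $\varphi_1,\dots,\varphi_n$ along one axis and intervals $J_1,\dots,J_n$ satisfy
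$$\operatorname{osc}_{J_k}\varphi_j\le\zeta\quad(j<k),\qquad\operatorname{osc}_{J_k}\varphi_k>C_2\zeta\quad(\text{all }k).$$
Then $n\le CL^{12r+3}$.

In the new coordinates, the remaining problem is approximately linear.

**Lemma 11 (Search in a known linear space).** Let $U$ be finite, and let $V$ be a known space of functions on $U$ that contains the constants and has dimension at most $n$. Let $\zeta\ge\tau$. Suppose $H:U\to[0,1]$ is uniformly within $\zeta^2$ of a member of $V$, and each request $u\in U$ receives a nonnegative reply within $\zeta$ of $\sqrt{H(u)}$. Then $nL$ requests suffice to find $u$ with $\sqrt{H(u)}\le\min_U\sqrt H+30n\zeta$.

> **Algorithm 2 (Search in one cube).** Let $C_3$ be a sufficiently large constant. Let $U=(\tau^2\mathbb Z\cap[0,1])^D$, and let $V$ be the polynomials of degree at most $C_3L$ in each variable.
> 1. Start with an empty list of fibres for each axis.
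> 2. Apply Lemma 9 to each list.
> 3. For each product $I_1\times\dots\times I_D$ of the resulting intervals, run Lemma 11 with $\zeta=C_3\tau$, then make one more request at its output. Serve each request $u$ as follows.
>    - Run the locator of $I_i$ on $u_i$ to obtain $J_i$. Query the grid of $J=\prod_iJ_i$.
>    - If two grid points adjacent along axis $i$ have answers more than $(C_1C_2+2)\tau$ apart, append the fibre through them to list $i$ and restart from step 2.
>    - Otherwise reply with the answer at the lowest corner of $J$.

**Proposition 12 (Minimizing a warped polynomial).** Algorithm 2 makes at most $CL^{a_0}$ queries, where $a_0$ depends only on $r$ and $D$. Its smallest answer is at most $\min F+C_0L^D\tau$.

### 3.4 SCWO cumulative regret

**Theorem 13 (The known-warp rate for an unknown rough warp).** Let $\nu>0$, $D\ge1$, $T\ge2$ and $\delta\in(0,1)$. For every $f\in\mathcal F(B,M)$, with probability at least $1-\delta$, SCWO satisfies
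$$R_T\le C\,T^{\frac{\nu+D}{2\nu+D}}(\log T)^{a}\log(T/\delta),$$
where $a$ depends only on $\nu$ and $D$.

Taking $\delta=1/T$ bounds the expected regret. Scarlett et al. (2017) show that, under Gaussian noise, every policy has worst-case expected regret $\Omega(T^{(\nu+D)/(2\nu+D)})$ on the Matérn ball of radius $B$ over $\mathcal X$. That ball lies in $\mathcal F(B,M)$, so the exponent is optimal.

Restarting on horizons $2^j$ with failure probabilities $\delta/(2j^2)$ removes the need to know $T$. The proof uses only boundedness and local polynomial approximation of $g$, so it also applies to Hölder-$\nu$ balls.

**Price of the guarantee.** SCWO needs $\nu$ and bounds on $B,M,\sigma$. Its constants and the exponent $a$ are large, and we make no claim about its practical performance. It does not accept an external selector. Theorem 5 is the result that keeps that freedom.

## 4 Limits of Fixed Kernels and of Wider Warp Classes

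One might try to cover $\mathcal F(B,M)$ with a single kernel and apply a standard $\widetilde O(\sqrt{T\gamma_T})$ bound.

**Proposition 14 (Fixed kernels).** Let $M\ge2$. If $\mathcal F(B,M)$ is a bounded subset of the RKHS of a kernel $k$, then $\gamma_T(k)=\Omega(\sqrt T)$.

That approach therefore gives at best $T^{3/4}$. Theorem 13 is polynomially better for every $\nu>D/2$, which is the whole range in which (1) is sublinear.

**Proposition 15 (Both structural hypotheses matter).** Let the noise be $\mathcal N(0,\sigma^2)$ and let $M\ge3$.

(a) If $D\ge2$ and $w_*:\mathcal X\to\mathcal X$ may be any $M$-bi-Lipschitz embedding, the minimax expected regret is $\Omega(T^{D/(D+1)})$.

(b) If $w_*$ is coordinate-wise but its slopes may lie anywhere in $[0,M]$, the minimax expected regret is $\Omega(T^{3/5})$.

These bounds exceed the known-warp rate when $\nu>D/(D-1)$ and $\nu>2D$, respectively.

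## 5 Conclusion

For smooth libraries, the regret of FLIWBO-UCB need not depend on the number of warps. For arbitrary coordinate-wise bi-Lipschitz warps, not knowing the warp costs at most a polylogarithmic factor in minimax regret. It remains open how small that factor can be, and whether a likelihood-based warped GP attains the same rate.

## References

- Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Auer, P., Ortner, R., and Szepesvári, C. (2007). Improved rates for the stochastic continuum-armed bandit problem. *COLT*.
- Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Berkenkamp, F., Schoellig, A., and Krause, A. (2019). No-regret Bayesian optimization with unknown hyperparameters. *JMLR* 20.
- Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *JMLR* 12.
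- Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29.
- Frankl, P. (1982). An extremal problem for two families of sets. *European J. Combin.* 3.
- Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13.
- Janz, D., Burt, D., and González, J. (2020). Bandit optimisation of functions in the Matérn kernel RKHS. arXiv:2001.10396.
- Ketabati Augustinsson, E., and Bridges, R. A. (2026). No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. arXiv:2012.06076.
- Ma, C., and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
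- Maran, D., and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Russo, D., and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Snoek, J., Swersky, K., Zemel, R., and Adams, R. (2014). Input warping for Bayesian optimization of non-stationary functions. *ICML*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Wang, H. (2026). Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
- Wang, Z., and de Freitas, N. (2014). Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758.
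- Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). On the sublinear regret of GP-UCB. arXiv:2307.07539.
- Ziomek, J., Adachi, M., and Osborne, M. (2024). Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. arXiv:2410.10384.

## Appendix A. Regret Properties for Compatible Libraries

### A.1 Polynomial approximation

*Proof of Lemma 3.* For $\rho\ge1$, take $\Pi_Q=0$. Otherwise split the Fourier transform of $g$ at $|\xi|=1/\rho$. Cauchy–Schwarz gives
$$\int_{|\xi|>1/\rho}|\hat g|\le C\rho^\nu\|g\|_{\mathcal H},\qquad\int_{|\xi|\le1/\rho}|\xi|^{r+1}|\hat g|\le C\rho^{\nu-r-1}\|g\|_{\mathcal H}.$$
Let $\Pi_Qg$ be the degree-$r$ Taylor polynomial of the low-frequency part at the centre of $Q$. The first estimate bounds the high-frequency part, and the second bounds the Taylor remainder. ∎

### A.2 Uniform confidence

*Proof of Lemma 4.* The norms $\|\cdot\|_{\theta,S}$ and $\|\cdot\|_{*,S}$ are within a factor $\kappa$ of each other. The first claim follows from the standard identity
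$$\sigma_{\theta,S}(x)=\sup\{\psi(x):\|\psi\|_{\theta,S}\le1\}.$$
For $e=\mu_{\theta,S}-f$, the normal equations read
$$\langle e,\psi\rangle_{\theta,S}=\sigma^{-2}\sum_{s\in S}\epsilon_s\psi(x_s)-\langle f,\psi\rangle_\theta.$$
Since $\|f\|_*\le\|g\|_{\mathcal H}\le B$, the right side is at most $\kappa(Z_S+B)\|\psi\|_{\theta,S}$. Take $\psi=e$ and use $|e(x)|\le\|e\|_{\theta,S}\,\sigma_{\theta,S}(x)$. ∎

### A.3 Regret

Let $d_S=\log\det(I+\sigma^{-2}G_S)$, where $G_S$ is the Gram matrix of $k_*$ on $(x_s)_{s\in S}$. We use two known facts.

The first is the self-normalized inequality (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Suppose the inclusion of each round is decided before its observation, and let $S_t$ be the included rounds up to $t$. With probability at least $1-\delta$,
$$Z_{S_t}^2\le d_{S_t}+2\log(1/\delta)\quad\text{for all }t.\tag{2}$$
The second is the variance bound of Srinivas et al. (2010, Lemmas 5.3–5.4):
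$$\sum_{s\in S}\sigma^2_{*,S\cap[1,s)}(x_s)\le\tfrac12C_{\rm info}\,d_S.\tag{3}$$

*Proof of Theorem 5.* (a) Gram matrices of $k_*$ are Gram matrices of $k_0$, so $d_S\le2\Gamma_{|S|}$. By (2) and Lemma 4, all branches have valid confidence intervals at all times. The usual UCB comparison gives
$$f^\star-f(x_t)\le2\sqrt{\beta_t}\,\sigma_{\theta_t,[1,t)}(x_t)\le2\kappa\sqrt{\beta_t}\,\sigma_{*,[1,t)}(x_t).\tag{4}$$
Cauchy–Schwarz and (3) finish the proof. This last step applies equally on KB's confidence event.

(b) Let $S$ be the data of a cube of side $\rho$ at time $t$. Then $|S|\le\min\{t,2\rho^{-2\nu}\}$, and the points $w_*(x_s)$ lie in a cube of side $C\rho$. By Lemma 3, the features $k_0(w_*(x_s),\cdot)$ are within $C\rho^\nu$ of a subspace of dimension at most $(r+1)^D$. This subspace is spanned by the representers of the coefficients of $\Pi g$.

Projecting onto it and its orthogonal complement gives $G_S=G'+G''$ with both terms positive semidefinite. Here $G'$ has rank at most $(r+1)^D$ and trace at most $t$, while $\operatorname{tr}G''\le C|S|\rho^{2\nu}\le C$. Hence
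$$d_S\le\log\det(I+\sigma^{-2}G')+\sigma^{-2}\operatorname{tr}G''\le C\log(2t).$$

Apply (2) to each dyadic cube of generation $j$ with failure probability $\delta2^{-(D+1)j-1}$. These probabilities sum to $\delta$. Cubes present at time $t$ have $2^{2\nu(j-1)}\le t$. Thus the stated $\beta_t$ is valid for all cubes and branches, and (4) holds with the chosen cube's data.

By time $T$, the number of split cubes is at most
$$\sum_{j\ge0}\min\{2^{Dj},T2^{-2\nu j}\}\le CT^{D/(2\nu+D)}.$$
Summing (3) over all cubes ever created bounds the sum of the reference variances by $CT^{D/(2\nu+D)}\log(2T)$. Cauchy–Schwarz gives the claim. ∎

## Appendix B. Minimizing a Warped Polynomial

For a polynomial $p$ of degree at most $r$ and an interval $Z$, Markov's inequality gives
$$\max_Z|p'|\le r^2\operatorname{osc}_Zp\,/\,|Z|.\tag{5}$$
The difference quotients of $v_i$ lie in $[1/K,K]$. Every fibre therefore satisfies
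$$|\varphi(x)-\varphi(x')|\le r\sqrt{K|x-x'|}.\tag{6}$$
In one-dimensional arguments we write $v$ for $v_i$.

### B.1 Grids and fibre partitions

*Proof of Lemma 7.* In each coordinate, the image of the grid has gaps at most $K/n_0$ times the corresponding side of $v(J)$. Applying (5) one coordinate at a time,
$$\operatorname{osc}_JF^2\le\operatorname{osc}_{{\rm grid}(J)}F^2+\frac{2DKr^2}{n_0}\operatorname{osc}_JF^2.$$
So $\operatorname{osc}_JF^2\le2\operatorname{osc}_{{\rm grid}(J)}F^2$. On any compact set,
$$(\operatorname{osc}F)(\max F)\le\operatorname{osc}F^2\le2(\operatorname{osc}F)(\max F).$$
The claim follows because $\max_JF\ge\max_{{\rm grid}(J)}F$. ∎

*Proof of Lemma 8.* Start with $I=[0,1]$. Query the grid of $I$, obtaining answers $a_0,\dots,a_{n_0}$. Put $d_j=|a_j-a_{j-1}|$ and $d=\max_jd_j$.

- If $d\le16K\tau$, label $I$ flat.
- Otherwise, if $\min d_j\ge d/(4K)$ and $\max a_j\le2\min a_j$, label it regular.
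- Otherwise bisect $I$ and recurse.

Let $\Delta_j$ be the true absolute increments of $\varphi$, so that $|\Delta_j-d_j|\le2\tau$.

*The labels are correct.* The flat case follows from Lemma 7. In the regular case every $d_j$ exceeds $4\tau$, so the $\Delta_j$ are positive and within ratio $12K$ of each other. Also $\min a_j\ge\max a_j-\min a_j\ge d>16\tau$, so the grid values of $\varphi$ are within ratio $3$. The absolute difference quotients of $p$ on the $n_0$ image subintervals are therefore within ratio $36K^2$.

Let $S=\max_{v(I)}|p'|>0$. By (5) applied to $p'$, the oscillation of $p'$ on each image subinterval is at most $2r^2KS/n_0\le S/(100K^2)$. The mean value theorem now gives
$$\min_{v(I)}|p'|\ge\frac{0.99\,S}{36K^2}-\frac{S}{100K^2}\ge\frac{S}{100K^2}.$$
In particular $p$ is monotone on $v(I)$. Its extremes are at the ends, so $\max p\le9\min p$.

*Few intervals are bisected.* If $p$ is constant, the first interval is labelled flat. Otherwise, suppose every complex zero of $pp'$ is at distance at least $20r|v(I)|$ from $v(I)$. Then $\log p$ and $\log|p'|$ oscillate by at most $1/20$ on $v(I)$. Hence $(\sqrt p)'$ varies by a factor less than $1.1$, and the $\Delta_j$ are within ratio $1.1K$.

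If such an $I$ is not labelled flat, then $\max\Delta_j\ge7d/8$, and
$$\min d_j\ge\frac{7d}{8.8K}-\frac d{8K}\ge\frac d{4K}.$$
Moreover $14\tau<\operatorname{osc}_I\varphi\le(e^{1/40}-1)\min_I\varphi$, which implies $\max a_j\le2\min a_j$. So $I$ is labelled regular.

Every bisected interval therefore has its image within $20r|v(I)|$ of one of at most $2r$ zeros. In generation $j$, the images have disjoint interiors and lengths in $[2^{-j}/K,K2^{-j}]$. Thus $O(1)$ intervals are bisected per generation. By (6), the recursion ends after $O(L)$ generations. ∎

### B.2 Coordinates

*Proof of Lemma 9.* Take the common refinement of the $n$ partitions from Lemma 8. Both labels pass to subintervals. Fix a piece $I=[a,b]$. If no fibre is labelled regular on $I$, let the locator return $I$ and take $\Psi\equiv z$.

Otherwise query the regular fibres at $a$ and $b$. Let $\varphi=\sqrt{p\circ v}$ be one with the largest observed absolute increment. Then $\operatorname{osc}_I\varphi_j\le\operatorname{osc}_I\varphi+4\tau$ for every regular $\varphi_j$. The difference quotients of a regular fibre on $I$ are within ratio $K_1=300K^3$. So, for every interval $J\subseteq I$ and every regular $\varphi_j$,
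$$\operatorname{osc}_J\varphi_j\le K_1\frac{|J|}{|I|}(\operatorname{osc}_I\varphi+4\tau)\le K_1^2\operatorname{osc}_J\varphi+4K_1\tau.\tag{7}$$
Define a bijection $\Psi:[0,1]\to v(I)$ by
$$\sqrt{p(\Psi(u))}=s(u):=(1-u)\varphi(a)+u\varphi(b).$$

*The locator.* The direction of monotonicity of $\varphi$ is known from the test in Lemma 8, whose observed increments exceed $4\tau$. Assume $\varphi$ increases; the other case is symmetric. The endpoint answers give $\hat s$ with $|\hat s-s(u)|\le\tau$.

Bisect $I$ repeatedly. Move the left end to the midpoint if the answer there is at most $\hat s-2\tau$, and move the right end otherwise. The left end always has $\varphi\le s(u)$, and the right end always has $\varphi\ge s(u)-4\tau$. By (6), after $O(L)$ steps the left end $x^-$ satisfies $s(u)-5\tau\le\varphi(x^-)\le s(u)$.

Symmetrically we find $x^+$ with $s(u)\le\varphi(x^+)\le s(u)+5\tau$. Return $J=[x^-,x^+]$. Then $\Psi(u)\in v(J)$ and $\operatorname{osc}_J\varphi\le10\tau$. Together with (7) and the bound for flat fibres, this proves (a).

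*Regularity of $\Psi$.* Rescale $p|_{v(I)}$ affinely, in domain and range, to a polynomial $\pi$ with $\pi(0)=0$ and $\pi(1)=1$. Regularity gives $c\le\pi'\le1/c$ on $[0,1]$ with $c=1/(100K^2)$. We have
$$\Psi(u)=v(a)+|v(I)|\,\pi^{-1}(q(u)),\qquad q(u)=\frac{s(u)^2-s(0)^2}{s(1)^2-s(0)^2}.$$
The quadratic $q$ maps $[0,1]$ onto itself and has $0\le q'\le2$. So $\Psi$ is $C$-Lipschitz.

The coefficients of $\pi$ are bounded by a constant. Hence $\operatorname{Re}\pi'\ge c/2$ on the closed complex $\rho$-neighbourhood of $[0,1]$, for some constant $\rho>0$. That set is convex, so $|\pi(z_1)-\pi(z_2)|\ge\frac c2|z_1-z_2|$ on it. By the open mapping theorem, $\pi^{-1}$ extends holomorphically to the $c\rho/2$-neighbourhood of $[0,1]$, with modulus at most $1+\rho$.

Bernstein's theorem states that a function holomorphic and bounded on a fixed neighbourhood of an interval has degree-$j$ polynomial approximations with error $Ce^{-c'j}$. Approximate $\pi^{-1}$ to within $\tau^2$ with degree $O(L)$, and compose with $q$. This proves (b). ∎

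### B.3 Counting fibres

We use the following theorem of Frankl (1982). Suppose finite sets satisfy $|\mathcal A_j|\le a$, $|\mathcal B_j|\le b$, $\mathcal A_j\cap\mathcal B_j=\emptyset$, and $\mathcal A_j\cap\mathcal B_k\ne\emptyset$ for $j<k$. Then there are at most $\binom{a+b}{a}$ pairs $(\mathcal A_j,\mathcal B_j)$.

*Proof of Lemma 10.* The polynomial $\chi(z)=3z^2-2z^3$ is an increasing bijection of $[0,1]$, and it maps $[-\frac12,\frac32]$ into $[0,1]$. Write $\varphi_j=\sqrt{\tilde p_j\circ v}$, and put
$$p_j=\tilde p_j\circ\chi,\qquad Z_k=\chi^{-1}(v(J_k))\cap[0,1].$$
Then $\deg p_j\le3r$, $0<p_j\le1$ on $[-\frac12,\frac32]$, and $\operatorname{osc}_{J_k}\varphi_j=\operatorname{osc}_{Z_k}\sqrt{p_j}$.

*Step 1: a Markov inequality for square roots.* Let $p$ be one of the $p_j$, and let $Z\subseteq[0,1]$ be an interval of length $\ell>0$. We claim that, for a constant $C_4\ge1$,
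$$|(\sqrt p)'(z)|\le\frac{C_4\operatorname{osc}_Z\sqrt p}{\ell}\qquad\text{if }z\in[0,1]\text{ and }\operatorname{dist}(z,Z)\le4\ell.\tag{8}$$
We may assume $p$ is nonconstant. Let $\omega=\operatorname{osc}_Zp$ and $b=\max_Zp$. Since $\omega/\sqrt b\le2\operatorname{osc}_Z\sqrt p$, it suffices to bound the derivative by $C\omega/(\ell\sqrt b)$.

By rescaling and equivalence of norms on polynomials, there is $A=A(r)$ such that on the $5\ell$-neighbourhood of $Z$,
$$|p-b|\le A\omega,\qquad|p'|\le A\omega/\ell,\qquad|p''|\le A\omega/\ell^2.$$
If $b\ge2A\omega$, then $p(z)\ge b/2$ and the bound follows.

Otherwise $p(z)\le3A\omega$. Put $h=\frac\ell2\sqrt{p(z)/(3A\omega)}$, so $h\le\ell/2\le1/2$. Since $p(z\pm h)>0$, Taylor's formula gives
$$h|p'(z)|\le p(z)+\frac{A\omega h^2}{2\ell^2}\le2p(z).$$
Thus $|(\sqrt p)'(z)|\le2\sqrt{3A\omega}/\ell$. As $b<2A\omega$, this is at most $C\omega/(\ell\sqrt b)$, which proves (8).

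*Step 2: fixing a scale.* Set $C_2=2C_4^2$. Taking $Z=[0,1]$ in (8) shows that $\sqrt{p_k}$ is $C_4$-Lipschitz, so $|Z_k|>\zeta\ge2^{-L}$. Group the indices by the integer $s\in[0,L)$ with $2^{-s-1}<|Z_k|\le2^{-s}$, and fix one group.

*Step 3: two families of dyadic intervals.* Put $\vartheta=2C_4\zeta2^s$ and
$$E_j=\{z\in[0,1]:|(\sqrt{p_j})'(z)|\le\vartheta\}.$$
This set is defined by $(p_j')^2\le4\vartheta^2p_j$, so it has at most $6r+1$ components.

For each component $Y$ longer than $2^{-s-1}$, choose $s'\in[0,s]$ with $2^{-s'-1}<|Y|\le2^{-s'}$. Cover $Y$ by at most two dyadic intervals of length $2^{-s'}$ that meet it. Let $\mathcal A_j$ be the set of all these dyadic intervals, so $|\mathcal A_j|\le12r+2$.

Let $\mathcal B_k$ be the set of dyadic intervals of generations $0,\dots,s$ that contain the midpoint of $Z_k$. Then $|\mathcal B_k|\le2L$.

For $j<k$ in the group, (8) and $\operatorname{osc}_{Z_k}\sqrt{p_j}\le\zeta$ give $Z_k\subseteq E_j$. So $Z_k$ lies in a covered component, and $\mathcal A_j\cap\mathcal B_k\neq\emptyset$.

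Suppose $\mathcal A_k\cap\mathcal B_k$ contained an interval, attached to a component $Y$ of $E_k$. Both that interval and $Z_k$ are shorter than $2|Y|$, so all of $Z_k$ is within $4|Y|$ of $Y$. Since $\operatorname{osc}_Y\sqrt{p_k}\le\vartheta|Y|$, applying (8) to $Y$ gives
$$\operatorname{osc}_{Z_k}\sqrt{p_k}\le C_4\vartheta2^{-s}=C_2\zeta.$$
This contradicts the hypothesis, so $\mathcal A_k\cap\mathcal B_k=\emptyset$.

By Frankl's theorem, the group has at most $\binom{2L+12r+2}{12r+2}$ members. There are at most $L$ groups. ∎

### B.4 Elimination and assembly

*Proof of Lemma 11.* Maintain a set $U'\subseteq U$ containing a minimizer of $H$, initially $U$. Choose at most $n$ points $u_j\in U'$ that maximize the absolute evaluation determinant of a basis of $V|_{U'}$. By Cramer's rule, there are functions $\ell_j$ on $U'$ with $|\ell_j|\le1$ such that $\psi=\sum_j\psi(u_j)\ell_j$ on $U'$ for all $\psi\in V$.

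Request the $u_j$, obtaining replies $a_j$. Put $a=\max a_j$ and $\hat H=\sum_ja_j^2\ell_j$. Since $|a_j^2-H(u_j)|\le\zeta(2a+\zeta)$,
$$|\hat H-H|\le n(2a\zeta+2\zeta^2)+\zeta^2\le e:=3n\zeta(a+\zeta)\quad\text{on }U'.$$
Retain the points where $\hat H\le\min_{U'}\hat H+2e$. The minimizer survives, and every survivor has $H\le\min H+4e$.

Let $s=\min\sqrt H$. Let $G$ and $G'\le G$ be the maxima of $\sqrt H-s$ over $U'$ before and after this step. Since $a\le s+G+\zeta$,
$$G'(2s+G')\le12n\zeta(s+G+2\zeta).$$
If $G'>\max\{G/2,30n\zeta\}$, the left side exceeds $60n\zeta s+15n\zeta G$, and $G>30\zeta$. This contradicts the display. So $G'\le\max\{G/2,30n\zeta\}$. Initially $G\le1$, so after $L$ steps any survivor can be returned. ∎

*Proof of Proposition 12.* When a fibre is appended to list $i$, its oscillation on $J_i$ exceeds $C_1C_2\tau$. All earlier fibres in that list oscillate by at most $C_1\tau$ on $J_i$. Lemma 10 with $\zeta=C_1\tau$ bounds each list length by $n=O(L^{12r+3})$. There are thus at most $Dn+1$ passes through steps 2 and 3.

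Each pass uses $O(n^2L)$ queries in step 2 and visits $O((nL)^D)$ products. Each product needs $O(L^{D+1})$ requests, and each request needs $O(L)$ queries. This proves the query bound.

The last pass has no restart. In that pass, consider a product containing a minimizer $x^\circ$ of $F$. Take $\Psi_i$ from Lemma 9(b) with $z=v_i(x_i^\circ)$, and set
$$H(u)=P(\Psi_1(u_1),\dots,\Psi_D(u_D)).$$
Then $\min_{[0,1]^D}H=\min F^2$.

The coefficients of $P$ are bounded, so $P$ is $C$-Lipschitz on $[-1,2]^D$. Hence $H$ is $C$-Lipschitz, and $\min_UH\le\min F^2+C\tau^2$. Replacing each $\Psi_i$ by its polynomial approximation shows that $H$ is within $C\tau^2$ of a polynomial of degree $O(L)$.

For each request $u$, the box $v(J)$ contains $(\Psi_i(u_i))_i$. Since no restart occurs, $\operatorname{osc}_{{\rm grid}(J)}F\le Dn_0(C_1C_2+4)\tau$. By Lemma 7, the reply is within $C\tau$ of $\sqrt{H(u)}$.

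None of these constants depends on $C_3$. For $C_3$ large enough, Lemma 11 therefore applies, with $\dim V=O(L^D)$. The reply at its output is an actual query answer, and it is at most $\min F+C_0L^D\tau$. ∎

## Appendix C. Regret of SCWO

*Proof of Lemma 6.* The sub-Gaussian tail bound and a union bound over at most $T^2$ windows show that, with probability at least $1-\delta$,
$$|\epsilon_s+\dots+\epsilon_t|\le\sqrt{\Lambda(t-s+1)}\qquad(1\le s\le t\le T).$$
Work on this event. For a query at $x$, let $q=\lambda-f(x)$, and let $\hat q_n$ be the average of its first $n$ values $\lambda-y_t$. Then $|\hat q_n-q|\le\sqrt{\Lambda/n}$. At stopping,
$$|\sqrt{\hat q_n}-\sqrt q|\le\frac{|\hat q_n-q|}{\sqrt{\hat q_n}}\le\sqrt{\frac{\Lambda}{n\hat q_n}}\le\frac\tau2.$$
Before stopping,
$$nq\le\frac{4\Lambda}{\tau^2}+\sqrt{\Lambda n}\le\frac{4\Lambda}{\tau^2}+\frac{nq}2+\frac\Lambda{2q}.$$
Since $q\ge\tau^2$, this gives $nq\le9\Lambda/\tau^2$. Each evaluation has regret at most $q\le1$, and the claim follows. ∎

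*Proof of Theorem 13.* Work on the event of Lemma 6. Call one pass through steps 2–5 of Algorithm 1 an *epoch*. We show by induction that each epoch starts with
$$\eta\le\lambda-f^\star\le3\eta.\tag{9}$$
This holds initially because $|f^\star|\le1/8$. Given (9), the function $q=\lambda-f$ takes values in $[\eta,5/8]$, and $\tau\le\sqrt\eta/20$. So Lemma 6 applies.

Let $Q$ be a cube from step 3. The box $w_*(Q)$ lies in a cube of side $M\rho$. By Lemma 3, $\lambda-g$ is within $\tau^2/4$ of a polynomial $P$ on this box. In particular $0<P\le1$ there.

Rescale $Q$ and $w_*(Q)$ affinely to $[0,1]^D$. The warp becomes a map $v$ as in Section 3.3, with $K=M^2$. Moreover $|\sqrt q-\sqrt{P\circ v}|\le\tau/2$. Every answer is therefore within $\tau$ of $F=\sqrt{P\circ v}$, and Proposition 12 applies in every cube.

Suppose the epoch finishes. All its answers are at least $\sqrt{\min q}-\tau/2$. A cube containing a maximizer of $f$ supplies an answer at most $\sqrt{\min q}+2C_0L^D\tau$. By step 2,
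$$\big|\hat a-\sqrt{\lambda-f^\star}\big|\le\frac{\sqrt\eta}{10},\qquad\text{so}\qquad|\hat a^2-(\lambda-f^\star)|\le\frac{2\sqrt3+0.1}{10}\,\eta\le\frac\eta2.$$
The updated level thus exceeds $f^\star$ by an amount in $[\eta/2,3\eta/2]$, which is (9) for the next epoch. Also $\sqrt{q(\hat x)}\le\hat a+\tau/2\le2\sqrt\eta$, so $f^\star-f(\hat x)\le4\eta$.

It remains to sum the regret. Minimality of $L$ gives $L=O(\log(1/\eta))$ and $\tau^{-2}\le CL^{2D}/\eta$. An epoch has at most $C\tau^{-2D/\nu}$ cubes. Whether or not it finishes, its regret is at most
$$C\tau^{-2D/\nu}L^{a_0}\big(9\Lambda\tau^{-2}+1\big)\le C\eta^{-1-D/\nu}L^a\log(T/\delta),\qquad a=a_0+2D(1+D/\nu).$$

Put $\eta_T=T^{-\nu/(2\nu+D)}$. The values of $\eta$ halve and stay at least $\eta_T/8$, so $L=O(\log T)$ throughout. Playing the final $\hat x$ costs at most $4T\eta_T$. Therefore
$$R_T\le C\eta_T^{-1-D/\nu}(\log T)^a\log(T/\delta)+4T\eta_T.$$
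Both $\eta_T^{-1-D/\nu}$ and $T\eta_T$ equal $T^{(\nu+D)/(2\nu+D)}$. ∎

## Appendix D. Lower Bounds

Using a smooth cutoff, fix $\alpha>0$ such that $\alpha z_1$ and $-\alpha(z_1-\frac12)^2$ both extend from $\mathcal X$ to functions of $\mathcal H$-norm at most $B$.

*Proof of Proposition 14.* Constants here may also depend on $k$ and on the norm bound for the class. For $j\le n$, let $b_j(x_1)$ be the tent on $[(j-1)/n,j/n]$ with slopes $\pm\frac12$ and height $1/(4n)$.

For every choice of signs, $x_1+\sum_j\pm b_j(x_1)$ is an admissible first coordinate of a warp. Taking $g=\alpha z_1$ and subtracting the unwarped objective gives $\|\sum_j\pm b_j\|_k\le C$. Averaging the squared norm over signs gives $\sum_j\|b_j\|_k^2\le C$.

Choose one peak point of each tent, and let $G$ be the Gram matrix of $k$ at these points. The function $4nb_j$ interpolates the $j$th unit vector. So $G$ is invertible, and $(G^{-1})_{jj}\le16n^2\|b_j\|_k^2$ by the minimum-norm interpolation formula. Thus $\operatorname{tr}G^{-1}\le Cn^2$, and the AM–GM inequality gives $\det G\ge(Cn)^{-n}$.

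Sampling each point $\lfloor T/n\rfloor$ times yields
$$\gamma_T(k)\ge\tfrac12\log\det\big(I+\sigma^{-2}\lfloor T/n\rfloor G\big)\ge\frac n2\log\frac{\lfloor T/n\rfloor}{C\sigma^2n}.$$
Take $n=\lfloor c\sqrt T\rfloor$ with $c$ small. ∎

*Proof of Proposition 15.* We use the standard disjoint-bump argument. Let $f_j=f_0+b_j$ for $1\le j\le n$, where $0\le b_j\le\eta$, the sets $\{b_j>0\}$ are disjoint, and $\max f_j=\max f_0+\eta$. Suppose $n\ge4$ and $T\eta^2\le\sigma^2n/4$.

For any policy, some bump $j$ receives at most $T/n$ evaluations in expectation under $f_0$. The Kullback–Leibler divergence of the history under $f_0$ from that under $f_j$ is then at most $T\eta^2/(2\sigma^2n)\le1/8$. By Pinsker's inequality, the bump receives at most $T/n+T/4\le T/2$ evaluations in expectation under $f_j$. Hence $\mathbb E R_T\ge T\eta/2$ under $f_j$.

(a) Take $g=\alpha z_1$ and
$$w(x)=\big(x_1/2+h_j(x_2,\dots,x_D),\,x_2,\dots,x_D\big).$$
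Here the $h_j$ are $n\asymp\rho^{1-D}$ disjoint cones of radius $\rho$ and height $\rho/2$. For small $\rho$, these maps are $3$-bi-Lipschitz embeddings into $\mathcal X$. The argument applies with $f_0=\alpha x_1/2$, $\eta=\alpha\rho/2$ and $\rho=cT^{-1/(D+1)}$.

(b) Take $g=-\alpha(z_1-\frac12)^2$ and
$$w_1(x_1)=\tfrac12+\max\{-\rho,\min\{\rho,x_1-s_j\}\},$$
for $n\asymp1/\rho$ centres $s_j\in[0,1]$ spaced $2\rho$ apart. The argument applies with $f_0=-\alpha\rho^2$, $\eta=\alpha\rho^2$ and $\rho=cT^{-1/5}$. ∎
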